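# FLUCTUATIONS OF THE COUPLED EXTRA-GRADIENT AND KM METHOD: A SHARP THRESHOLD FOR MONOTONE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Yang obtained a strongly convergent method by coupling two projected steps of size $\lambda_n$, a shrinking factor $1-\alpha_n$ and a KM step. We ask when the number of $\varepsilon$-fluctuations of its iterates has a bound independent of the operators. Suppose that $\alpha_n$ decreases to zero, that $1/\alpha_n$ has bounded increments, and that $\lambda_n$ is monotone with limit $\lambda_\infty$. We prove that such a bound exists, for problems of unit scale, if and only if $|\lambda_n-\lambda_\infty|=O(\sqrt{\alpha_n})$. The counterexamples have dimension at most four. If $\alpha_n=c(n+n_0)^{-\theta}$ and the monotone steps have increments of order $n^{-1-s}$, where $0<2s<\theta\le1$, then the worst-case number of fluctuations of a fixed small size up to time $N$ has exact order $N^{\theta/2-s}$. The threshold disappears when either of the two coupled problems is removed.

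*2020 Mathematics Subject Classification*: 47H05, 47H09, 47J25.

*Key words and phrases*: Variational inequality, Fixed point, KM's method, Step size, Fluctuation, Lower bound.

## 1. Introduction

Consider a closed convex set $C$ in a real Hilbert space $H$, an $\alpha$-inverse-strongly monotone mapping $A:C\to H$ and a non-expansive mapping $S:C\to C$. We seek $x^*\in C$ with

$$Sx^*=x^*\quad\text{and}\quad\langle Ax^*,v-x^*\rangle\ge0\quad\forall v\in C.$$

Assume that the set $\Omega$ of such points is nonempty. Yao, Liou and Yang [14] proposed the following coupling of an extra-gradient type step with a Krasnosel'skii–Mann (KM) step:

$$\begin{cases}z_n=P_C[x_n-\lambda_nAx_n],\\ y_n=P_C[(1-\alpha_n)(z_n-\lambda_nAz_n)],\\ x_{n+1}=\beta x_n+(1-\beta)Sy_n.\end{cases}\tag{1.1}$$

Here $x_0\in C$, $\alpha_n,\beta\in(0,1)$ and $\lambda_n\in[a,b]\subset(0,2\alpha)$. They proved that $x_n\to P_\Omega(0)$ in norm whenever $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\lambda_{n+1}-\lambda_n\to0$.

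This theorem cannot be improved to a rate of convergence independent of the operators. For example, take $C=\mathbb R$, $A=0$, $x_0=0$ and $Sx=x+h(1-x)$ with small $h>0$. Then $x_n\to1$, but $x_n\le nh$.

The natural substitute for a rate is a bound on fluctuations. A sequence has *$m$ $\varepsilon$-fluctuations* if there are indices

$$i_1<j_1\le i_2<j_2\le\dots\le i_m<j_m\quad\text{with}\quad\|x_{j_l}-x_{i_l}\|\ge\varepsilon\quad(1\le l\le m).$$

A bound on $m$ limits how often the approximate solution can change substantially. For ergodic averages of a linear contraction of a Hilbert space, Jones, Ostrovskii and Rosenblatt [8] proved a square function inequality which gives such a bound. Avigad and Rute [1] treated uniformly convex spaces.

Fluctuation bounds lie strictly between rates of convergence and rates of metastability [1, 10]. Rates of metastability are known for Halpern's iteration [9] and for the alternating Halpern–Mann iteration of two mappings [4], a close relative of (1.1). Residual estimates for the latter are given in [11]. On the negative side, Cominetti, Peypouquet and Sorin [3] showed that a regularization parameter of unbounded variation can destroy the convergence of a Tikhonov flow. These works do not address the effect of step sizes on fluctuations.

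We determine this effect for monotone steps. For regular $\{\alpha_n\}$, in the sense of (3.1) below, a uniform fluctuation bound exists exactly when $\lambda_n$ approaches its limit at the rate $O(\sqrt{\alpha_n})$. For power laws we also find the order of growth beyond the threshold. As an illustration, let

$$\alpha_n=\frac1{n+2},\qquad\lambda_n=\alpha\big(1+(n+2)^{-s}\big).$$

The theorem of [14] applies for every $s>0$. If $s\ge1/2$, the fluctuations are uniformly bounded. If $s<1/2$, the worst-case number of $\frac12$-fluctuations up to time $N$, for problems of unit scale, has order $N^{1/2-s}$. This order is attained in $\mathbb R^4$.

The square root has a simple origin. An inverse-strongly monotone operator can rotate by an angle $\omega$ while contracting by only $O(\omega^2)$. The mapping $S$ can undo this rotation for one step size $\lambda_N$. For other step sizes a rotation of order $\omega|\lambda_n-\lambda_N|$ remains. When $\omega^2$ is comparable to $\alpha_n$, this rotation dominates the shrinking as soon as $|\lambda_n-\lambda_N|\gg\sqrt{\alpha_n}$.

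## 2. Preliminaries

The assumption on $A$ means that $\langle Ax-Ax',x-x'\rangle\ge\alpha\|Ax-Ax'\|^2$ on $C$. Put $\sigma_0=\min\{1,(2\alpha-b)/b\}$. Both $U=P_C$ and $U=I-\lambda A$, for $\lambda\in[a,b]$, satisfy

$$\|Ux-Ux'\|^2+\sigma_0\|(x-Ux)-(x'-Ux')\|^2\le\|x-x'\|^2;\tag{2.1}$$

see [13]. Complex Hilbert spaces will be regarded as real ones by taking the real part of the inner product. Three standard lemmas will be used.

**Lemma 2.1.** *For $w,g\in H$ and $\mu,\mu'>0$,*

$$\|P_C(w-\mu'g)-P_C(w-\mu g)\|\le|1-\mu'/\mu|\,\|w-P_C(w-\mu g)\|.$$

Indeed, $y=P_C(w-\mu g)$ satisfies $y=P_C\big(y+(\mu'/\mu)(w-y)-\mu'g\big)$, and $P_C$ is non-expansive.

**Lemma 2.2.** (Minty [12]). *Let $(\zeta_j,g_j)$ be pairs in $H\times H$ with $\langle g_j,\zeta_j\rangle\ge0$ and $\langle g_l-g_j,\zeta_l-\zeta_j\rangle\ge0$ for all $j,l$. Then there is a non-expansive $G:H\to H$ with $G0=0$ and $G(\zeta_j+g_j)=\zeta_j$ for all $j$.*

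One takes for $G$ the resolvent of a maximal monotone extension of these pairs together with $(0,0)$.

**Lemma 2.3.** *Let $a_n,f_n,\eta\ge0$ and $\gamma_n\in[0,1]$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\eta+f_n$ for $m\le n<m'$. Then*

$$a_{m'}\le a_m\exp\Big(-\sum_{n=m}^{m'-1}\gamma_n\Big)+\eta+\sum_{n=m}^{m'-1}f_n.$$

This follows by induction.

## 3. Main Results

Fix the parameters $\alpha,\beta,\{\alpha_n\},\{\lambda_n\}$ of (1.1), and put $\gamma=1-\beta$. Throughout, we assume that for some $\Lambda>0$,

$$\alpha_n\to0\quad\text{and}\quad0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le\Lambda.\tag{3.1}$$

This implies $\sum\alpha_n=\infty$. It covers $\alpha_n=c(n+n_0)^{-\theta}$ with $0<\theta\le1$ and $n_0\ge1$.

Call a problem $(H,C,A,S,x_0)$ *normalized* if $p=P_\Omega(0)$ satisfies $\|p\|\le1$ and $\|x_0-p\|\le1$. Every problem can be normalized by a dilation, which does not change the parameters. Let $\mathcal F(\varepsilon,N)$ be the largest number of $\varepsilon$-fluctuations of $x_0,\dots,x_N$ over all normalized problems, and let $\mathcal F(\varepsilon)=\sup_N\mathcal F(\varepsilon,N)$.

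**Theorem 3.1.** *Assume (3.1), and let $\{\lambda_n\}$ be monotone with limit $\lambda_\infty$. The following are equivalent:*

(a) $|\lambda_n-\lambda_\infty|=O(\sqrt{\alpha_n})$;

(b) *there are $M,r>0$ such that $\mathcal F(\varepsilon)\le M\varepsilon^{-r}$ for all $\varepsilon\in(0,1]$;*

(c) *the number of $\frac12$-fluctuations is bounded over the normalized problems with $\dim H\le4$, $C=H$, $x_0=0$ and $A$ affine.*

*Without monotonicity of the steps,* (b) *still holds if*

$$\sum_{j\ge n}|\lambda_{j+1}-\lambda_j|=O(\sqrt{\alpha_n}).\tag{3.2}$$

**Theorem 3.2.** *Let $0<2s<\theta\le1$ and $\alpha_n=c(n+n_0)^{-\theta}$. Let $\{\lambda_n\}$ be monotone, with $(n+1)^{1+s}|\lambda_{n+1}-\lambda_n|$ between two positive constants. For each $\varepsilon\in(0,\frac12]$ there are $c_1,c_2>0$ such that, for all large $N$,*

$$c_1N^{\theta/2-s}\le\mathcal F(\varepsilon,N)\le c_2N^{\theta/2-s}.$$

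*For $\theta=1$ the lower bound is attained in $\mathbb R^4$.*

**Theorem 3.3.** *Assume (3.1) and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. For every $\varepsilon>0$, the number of $\varepsilon$-fluctuations is bounded over the normalized problems with $S=I$ or $A=0$.*

The proofs rest on three facts and six conclusions. Conclusions 3.4–3.6 give the upper bounds, and Conclusions 3.7–3.9 give the examples. Constants implicit in $\lesssim$ and $O(\cdot)$ may depend on the parameters, but never on the problem or on $\varepsilon$.

We first rewrite one step of (1.1) so that the size of $Ap$ plays no role. For a normalized problem, put

$$L_\lambda x=x-\lambda(Ax-Ap),\qquad Q_\mu w=P_C(w-\mu Ap),\qquad F_\lambda=L_\lambda Q_\lambda L_\lambda.$$

The mappings $L_\lambda$ and $Q_\mu$ fix $p$ and satisfy (2.1). For a triple $\pi=(t,\lambda,\mu)$ in $[0,\alpha_0]\times[a,b]\times[(1-\alpha_0)a,b]$, define

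$$\Phi_\pi x=\beta x+\gamma SQ_\mu\big((1-t)F_\lambda x\big),\qquad E_\pi x=(1-t)\|F_\lambda x\|^2.$$

With $z=Q_\lambda L_\lambda x$ and $w=(1-t)F_\lambda x$, collect the four displacements in

$$D_\pi x=(x-L_\lambda x,\ L_\lambda x-z,\ z-L_\lambda z,\ w-Q_\mu w)\in H^4.$$

The mapping $\Phi_\pi$ is $(1-\gamma t)$-Lipschitz on $C$. The method (1.1) reads $x_{n+1}=\Phi_nx_n$, where $\Phi_n$ corresponds to the triple $(\alpha_n,\lambda_n,(1-\alpha_n)\lambda_n)$.

**Fact 1.** Put $\sigma=\gamma\sigma_0(1-\alpha_0)^2$. If $\pi=(t,\lambda,\mu)$, $\pi'=(t',\lambda,\mu)$ and $t\ge t'$, then for $x,x'\in C$,

$$\|\Phi_\pi x-\Phi_{\pi'}x'\|^2+\sigma\|D_\pi x-D_{\pi'}x'\|^2\le(1-\gamma t)\|x-x'\|^2+\gamma(t-t')(E_{\pi'}x'-E_\pi x).\tag{3.3}$$

To see this, use the convexity of the squared norm and the non-expansivity of $S$. Then apply (2.1) to the four factors, inserting the identity

$$\|(1-t)F_\lambda x-(1-t')F_\lambda x'\|^2=(1-t)(1-t')\|F_\lambda x-F_\lambda x'\|^2+(t-t')(E_{\pi'}x'-E_\pi x).$$

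The choice $x'=p$, $t'=0$ gives

$$\|\Phi_\pi x-p\|^2+\sigma\|D_\pi x\|^2\le(1-\gamma t)\|x-p\|^2+\gamma t.\tag{3.4}$$

Hence every $\Phi_\pi$ preserves $B=\{x\in C:\|x-p\|\le1\}$. On $B$ we have $\|F_\lambda x\|\le2$ and $\|D_\pi x\|\lesssim1$.

**Fact 2.** For $x\in B$ and any two triples,

$$\|\Phi_{\pi'}x-\Phi_\pi x\|\lesssim|t'-t|+(|\lambda'-\lambda|+|\mu'-\mu|)\|D_\pi x\|.\tag{3.5}$$

If $S=I$, $\pi=(t,\lambda,(1-t)\lambda)$ and $\pi'=(t,\lambda',(1-t)\lambda')$, then also

$$\|\Phi_{\pi'}x-\Phi_\pi x\|\lesssim|\lambda'-\lambda|\,(\|x-\Phi_\pi x\|+t).\tag{3.6}$$

*Proof.* Replace the factors of $\Phi_\pi$ by those of $\Phi_{\pi'}$ one at a time, beginning with the outermost. Each comparison is then made at an intermediate point of the computation of $\Phi_\pi x$, and all factors are non-expansive. Lemma 2.1 and the identity $\|L_{\lambda'}x-L_\lambda x\|=|1-\lambda'/\lambda|\,\|x-L_\lambda x\|$ give (3.5).

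Now let $S=I$. Write $T=Q_\lambda L_\lambda$, $z=Tx$ and $\Phi_\pi x=\beta x+\gamma y$. Comparison with the triple $(0,\lambda,\lambda)$ in (3.5) gives $\|y-Tz\|\lesssim t$. For $f=x-z$ and $g=z-Tz$, inequality (2.1) yields

$$\tfrac{\sigma_0}2\|f-g\|^2\le\|f\|^2-\|g\|^2=\langle f-g,f+g\rangle.$$

Thus $\|f\|+\|g\|\lesssim\|f+g\|=\|x-Tz\|$, and so

$$\|x-z\|+\|(1-t)z-y\|\lesssim\|x-\Phi_\pi x\|+t.$$

Apply Lemma 2.1 to the pairs $(x,Ax)$ and $((1-t)z,(1-t)Az)$. Since $I-\lambda'A$ is non-expansive, (3.6) follows. ■

Next we divide time into blocks. Put

$$t_k=2^{-k},\qquad N_k=\min\{n:\alpha_n\le t_k\},\qquad I_k=[N_k,N_{k+1}).$$

Then $t_k/2<\alpha_n\le t_k$ on $I_k$. Fix $k_0$ with $t_{k_0}<\alpha_0$ and $2^{k_0}\ge2\Lambda$. Only blocks with $k\ge k_0$ will be used. By (3.1) such a block has at least $2^{k-1}/\Lambda$ elements, whence

$$\exp\Big(-\gamma\sum_{n\in I_k}\alpha_n\Big)\le\kappa:=e^{-\gamma/(4\Lambda)}<1.\tag{3.7}$$

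In all three theorems, $\lambda_n$ has a limit $\lambda_\infty$. Let $u_n\in B$ be the fixed point of $\Phi_\pi$ for $\pi=(\alpha_n,\lambda_\infty,\lambda_\infty)$, and put $e_n=E_\pi u_n\in[0,4]$ and $D_n^*=D_\pi u_n$. For $m\le n$, (3.3) gives

$$\gamma\alpha_m\|u_m-u_n\|^2+\sigma\|D_m^*-D_n^*\|^2\le\gamma(\alpha_m-\alpha_n)(e_n-e_m).\tag{3.8}$$

Therefore $e_n$ is nondecreasing and $\|u_m-u_n\|^2\le e_n-e_m$. This is a form of Halpern's monotonicity argument [6]. Set

$$\Delta_k=e_{N_{k+1}}-e_{N_k},\qquad\rho_k=\max_{n\in I_k}\|x_n-u_{N_k}\|.$$

Note that $\sum\Delta_k\le4$.

**Conclusion 3.4.** (i) If $|\lambda_n-\lambda_\infty|=O(\sqrt{\alpha_n})$, then $\sum\rho_k^2\lesssim1$.

(ii) If $S=I$, then $\rho_k\le\rho_k'+o(1)$, where $\rho_k'\ge0$, $\sum(\rho_k')^2\lesssim1$, and the $o(1)$ term does not depend on the problem.

*Proof.* Put $a_n=\|x_n-u_n\|$ and $\eta_k=\max_{n\in I_k}\|\Phi_nu_n-u_n\|/\alpha_n$. For $n\in I_k$,

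$$a_{n+1}\le(1-\gamma\alpha_n)a_n+\alpha_n\eta_k+\|u_{n+1}-u_n\|.$$

By (3.8) and the Cauchy–Schwarz inequality,

$$\sum_{n\in I_k}\|u_{n+1}-u_n\|\le\Big(\sum_{n\in I_k}\frac{\alpha_n-\alpha_{n+1}}{\alpha_n}\Big)^{1/2}\sqrt{\Delta_k}\le\sqrt{2\Delta_k}.$$

Applying Lemma 2.3 and (3.7) block by block, we obtain

$$\rho_k\lesssim\kappa^k+\sum_{j=k_0}^k\kappa^{k-j}\big(\sqrt{\Delta_j}+\eta_j\big).\tag{3.9}$$

By (3.4), $\|D_n^*\|\lesssim\sqrt{\alpha_n}\to0$. We may therefore telescope $D_n^*$ along the indices $n,N_{k+1},N_{k+2},\dots$ and use (3.8). This gives

$$\|D_n^*\|\lesssim\sum_{j\ge k}\sqrt{t_j\Delta_j}\qquad(n\in I_k).$$

In case (i), (3.5) gives $\|\Phi_nu_n-u_n\|\lesssim\sqrt{\alpha_n}\|D_n^*\|$. Hence

$$\eta_k\lesssim\sum_{j\ge k}2^{-(j-k)/2}\sqrt{\Delta_j}.$$

Convolution with a summable sequence is bounded on $\ell^2$. So $\sum\eta_k^2\lesssim1$, and (i) follows from (3.9).

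In case (ii), first change $\mu$ from $\lambda_\infty$ to $(1-\alpha_n)\lambda_\infty$. By (3.5) this moves the image of $u_n$ by $O(\alpha_n^{3/2})$. Then change the step size using (3.6). We get

$$\eta_k\lesssim\sqrt{t_k}+\sup_{n\ge N_k}|\lambda_n-\lambda_\infty|.$$

The right side tends to zero, so (ii) also follows from (3.9). ■

**Conclusion 3.5.** There is $r_0>0$ such that, for $0<\varepsilon\le1$, the number of $\varepsilon$-fluctuations inside $I_k$ is $\lesssim\varepsilon^{-r_0}W_k$ in each of the following cases:

(i) (3.2) holds, and $W_k=1$;

(ii) $S=I$, $\sum|\lambda_{n+1}-\lambda_n|<\infty$, and $W_k=1$;

(iii) the parameters are those of Theorem 3.2, and $W_k=N_k^{\theta/2-s}$.

*Proof.* Let $q$ be the least integer with $2\kappa^q\le\varepsilon/4$. Put $j=\max\{k-q,k_0\}$ and $m=N_j$. We restart the iteration at time $m$. If $j>k_0$, let $x_m'$ be the fixed point of $\Phi_m$. If $j=k_0$, let $x_m'=x_m$. Define $x_{n+1}'=\Phi_nx_n'$ and $d_n=\|x_{n+1}'-x_n'\|$. In both cases $d_m\lesssim t_j$, and (3.7) shows that

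$$\|x_n-x_n'\|\le\varepsilon/4\qquad(n\in I_k).\tag{3.10}$$

Let $r_n=\|D_\pi x_n'\|$, where $\pi$ is the triple of $\Phi_n$. By (3.4),

$$r_n^2\lesssim d_n+\alpha_n,\qquad\sum_{n\in I_l}r_n^2\lesssim1+\sum_{n\in I_l}\alpha_n\quad(l\ge j).\tag{3.11}$$

Put $f_n=\|\Phi_{n+1}x_n'-\Phi_nx_n'\|$. Then, using (3.5),

$$d_{n+1}\le(1-\gamma\alpha_{n+1})d_n+f_n,\qquad f_n\lesssim\alpha_n-\alpha_{n+1}+|\lambda_{n+1}-\lambda_n|r_n.\tag{3.12}$$

Let $Y=d_m+\sum_{m\le n<N_{k+1}}f_n$. We claim that $Y\lesssim t_jW_k$.

In case (i), we have $d_n\le Y$ on the range of summation. So (3.2), (3.11) and (3.12) give $Y\lesssim t_j+\sqrt{t_j}\sqrt{Y+t_j}$, whence $Y\lesssim t_j$.

In case (ii), (3.5) and (3.6) allow us to replace $r_n$ by $d_n+\alpha_n$ in (3.12). Since the steps have finite variation, Gronwall's inequality gives $d_n\lesssim t_j$. Summing the bounds for $f_n$ gives $Y\lesssim t_j$.

In case (iii), $N_l$ is comparable to $2^{l/\theta}$. The Cauchy–Schwarz inequality and (3.11) give

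$$\sum_{n\in I_l}|\lambda_{n+1}-\lambda_n|r_n\lesssim N_l^{-s-1/2}N_l^{(1-\theta)/2}\lesssim t_lW_l.$$

Summation over $j\le l\le k$ completes the proof of the claim.

Now sum the first inequality of (3.12), using $\alpha_{n+1}\ge\alpha_n/(1+\Lambda)$. We find

$$\sum_{n\in I_k}d_n\lesssim Y/t_k\lesssim2^qW_k.$$

By (3.10), each $\varepsilon$-fluctuation of $\{x_n\}$ in $I_k$ contributes at least $\varepsilon/2$ to this sum. The conclusion follows with $r_0=1+\log2/\log(1/\kappa)$. ■

The next step separates long and short jumps, as is customary in ergodic theory [1, 8].

**Conclusion 3.6.** Suppose that for $k\ge k_1$ we have $\rho_k\le\rho_k'+\varepsilon/8$, where $\rho_k'\ge0$ and $\sum(\rho_k')^2\lesssim1$. Suppose also that each block contains at most $P$ $\varepsilon$-fluctuations. Then the total number of $\varepsilon$-fluctuations is $\lesssim N_{k_1}+(1+P)\varepsilon^{-2}$.

*Proof.* At most $N_{k_1}$ fluctuations begin before time $N_{k_1}$. A later one from $I_k$ to $I_l$, with $k<l$, forces

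$$\tfrac34\varepsilon\le\rho_k'+\rho_l'+(\Delta_k+\dots+\Delta_{l-1})^{1/2}.$$

The intervals $[k,l)$ belonging to different such fluctuations are disjoint. Squaring and adding shows that there are $O(\varepsilon^{-2})$ of them. A fluctuation inside $I_k$ forces $\rho_k'\ge3\varepsilon/8$, and this holds for only $O(\varepsilon^{-2})$ blocks. ■

We turn to the examples. In Fact 3 and Conclusions 3.7–3.9, the sequence $\{\lambda_n\}$ is monotone.

**Fact 3.** Let $v\in H$ be a unit vector, $J$ a skew-adjoint operator with $\|J\|\le1$, and $G:H\to H$ a non-expansive mapping with $G0=0$. Fix an index $N$ and a number $\omega$ with $0<|\omega|\le1/(2\alpha)$. Choose the sign of $\omega$ so that

$$\psi_n=2\omega(\lambda_N-\lambda_n)$$

is nondecreasing. Then

$$C=H,\quad x_0=0,\quad Ax=(\omega J+2\alpha\omega^2I)(x+v),\quad Sx=G\big(e^{2\lambda_N\omega J}(x+v)\big)-v\tag{3.13}$$

is a normalized problem with $\Omega=\{-v\}$. For vectors $\zeta_n$ in the closed unit ball, put $a_n=\|x_n+v-\zeta_n\|$ and

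$$h_n=\big\|\zeta_{n+1}-\beta\zeta_n-\gamma G\big(\zeta_n+\psi_nJ\zeta_n+\alpha_n(v-\zeta_n)\big)\big\|.$$

Then

$$a_{n+1}\le(1-\gamma\alpha_n)a_n+h_n+O(\omega^2+|\omega|\alpha_n).\tag{3.14}$$

*Proof.* The linear part $A_0$ of $A$ satisfies $\langle A_0\zeta,\zeta\rangle=2\alpha\omega^2\|\zeta\|^2$ and $\|A_0\zeta\|^2\le2\omega^2\|\zeta\|^2$. So $A$ is $\alpha$-inverse-strongly monotone, and its only zero is $-v$. The mapping $S$ is non-expansive and fixes $-v$. In the coordinate $\zeta=x+v$, the mapping $\Phi_n$ becomes

$$\zeta\mapsto\beta\zeta+\gamma G\big(e^{2\lambda_N\omega J}[(1-\alpha_n)(I-\lambda_nA_0)^2\zeta+\alpha_nv]\big).$$

For $\|\zeta\|\le1$, the argument of $G$ is $\zeta+\psi_nJ\zeta+\alpha_n(v-\zeta)+O(\omega^2+|\omega|\alpha_n)$. Since $\Phi_n$ is $(1-\gamma\alpha_n)$-Lipschitz, (3.14) follows. ■

The first example exploits a quick change of step size. The orbit is pressed against one face of a wedge until time $N$, and is then released into a rotation.

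**Conclusion 3.7.** There are $\delta_0,c_0>0$ with the following property. For every large $N$, with $\ell=\lceil\delta_0/\alpha_N\rceil$, some problem (3.13) in $\mathbb R^4$ has at least

$$c_0\frac{|\lambda_{N+\ell}-\lambda_N|}{\sqrt{\alpha_N}}-1$$

$\frac12$-fluctuations up to time $N+2\ell$.

*Proof.* Let $\delta_0\in(0,1)$, to be fixed below. Take $H=\mathbb C^2$, let $J$ be multiplication by $i$, and put $v=(-\frac45i,\frac35)$ and $|\omega|=\delta_0\sqrt{\alpha_N}$. Let $G$ be the projection onto the wedge

$$K=\{\zeta=(\zeta^{(1)},\zeta^{(2)}):\operatorname{Im}\zeta^{(1)}\le0,\ \langle\zeta,iv\rangle\ge0\}.$$

Consider the curve

$$\Gamma(\Theta)=\big(-\tfrac45i\,e^{i\min\{\Theta,\pi/2\}},\ \tfrac35e^{i\Theta}\big),\qquad\Theta\ge0.$$

It starts at $v$ and lies on the unit sphere. It also lies in $K$, because its first coordinate has nonpositive imaginary part and

$$\langle\Gamma(\Theta),iv\rangle=\tfrac{16}{25}\sin\big(\min\{\Theta,\pi/2\}\big)+\tfrac9{25}\sin\Theta\ge0.$$

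The vector $-iv$ is an outer normal to $K$ at $v$. Hence $G(v+\psi iv)=v$ for $\psi\le0$. We claim that for $\Theta,\psi\ge0$,

$$G\big(\Gamma(\Theta)+\psi i\Gamma(\Theta)\big)=\Gamma(\Theta+\psi)+O(\psi^2).\tag{3.15}$$

The argument of $G$ is $e^{i\psi}\Gamma(\Theta)+O(\psi^2)$. If $\Theta+\psi\le\pi/2$, then $e^{i\psi}\Gamma(\Theta)=\Gamma(\Theta+\psi)$. Otherwise

$$e^{i\psi}\Gamma(\Theta)=\Gamma(\Theta+\psi)+\tfrac45\psi'(i,0)+O(\psi^2)$$

for some $\psi'\in[0,\psi]$, and $(i,0)$ is an outer normal at $\Gamma(\Theta+\psi)$. This proves (3.15).

Put $\Theta_n=0$ for $n\le N$ and $\Theta_{n+1}=\Theta_n+\gamma\psi_n$ for $n\ge N$. Use $\zeta_n=\Gamma(\Theta_n)$ in Fact 3. Then $a_0=0$. For $n<N$ we have $h_n=0$ and $\omega^2+|\omega|\alpha_n\le2\delta_0\alpha_n$. Lemma 2.3 gives $a_N\lesssim\delta_0$.

For $n\ge N$ we have $0\le\psi_n\le2b|\omega|$. By (3.15) and Taylor's formula, $h_n\lesssim\alpha_N$ unless $\Theta_n<\pi/2<\Theta_n+\psi_n$. At these exceptional steps $h_n\lesssim\alpha_N+\psi_n$, since $\Gamma$ is Lipschitz. Their intervals $[\Theta_n,\Theta_{n+1}]$ do not overlap and lie within $2b|\omega|$ of $\pi/2$. So the corresponding $\psi_n$ have sum $O(|\omega|)$. Consequently

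$$a_n\lesssim\delta_0+\ell\alpha_N+|\omega|\lesssim\delta_0+\alpha_N\qquad(N\le n\le N+2\ell).$$

Fix $\delta_0$ so small that $a_n\le1/4$ on this range for all large $N$. Monotonicity gives

$$\Theta_{N+2\ell}\ge\gamma\ell\psi_{N+\ell}\ge2\gamma\delta_0^2\frac{|\lambda_{N+\ell}-\lambda_N|}{\sqrt{\alpha_N}}.$$

The increments of $\Theta_n$ tend to zero uniformly as $N\to\infty$. Thus, between the first passages of $\Theta_n$ through consecutive multiples of $\pi$, the second coordinate of $\zeta_n$ moves by more than $1$. Then $x_n$ moves by more than $1/2$. Take $c_0=2\gamma\delta_0^2/\pi$. ■

In the other two examples we prescribe $G$ along an intended orbit and then extend it. This device goes back to Genel and Lindenstrauss [5]; see [2] for a recent use. The second example exploits a slow drift of the step size.

**Conclusion 3.8.** Suppose that

$$|\lambda_{n+\lceil\delta_0/\alpha_n\rceil}-\lambda_n|=O(\sqrt{\alpha_n}),\tag{3.16}$$

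but that $|\lambda_n-\lambda_\infty|/\sqrt{\alpha_n}$ is unbounded. For every $m\ge1$, some problem (3.13) in $\mathbb R^2$ has $m$ $\frac12$-fluctuations.

*Proof.* The numbers $K_k=|\lambda_{N_{k+1}}-\lambda_{N_k}|/\sqrt{t_k}$ are unbounded. Otherwise, summing a geometric series would give $|\lambda_n-\lambda_\infty|=O(\sqrt{\alpha_n})$.

Take $H=\mathbb C$, $J=i$ and $v=1$. For $0\le j\le m$, let $w_j$ have argument $j/(2m)$. Let its modulus be $1/20$ for even $j$ and $17/20$ for odd $j$. These points lie in the disc with diameter $[0,1]$, and for some $b_m>0$,

$$\langle1-w_j,w_j\rangle\ge0,\qquad|w_{j+1}-w_j|\ge\tfrac45,\qquad\langle iw_j,w_l\rangle\ge b_m\quad(j<l).$$

Let $\delta\in(0,1)$ be a small constant, to be fixed independently of $m$ and $k$. Write $t=t_k$. Divide $[N_k,N_{k+1}]$ into consecutive cells of length $\lceil8/(\gamma t)\rceil$ and one shorter remainder. By (3.16) and monotonicity, $\lambda_n$ varies by at most $M_1\sqrt t$ on each piece, with $M_1$ independent of $k$.

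Call a cell *good* if $\alpha_n$ varies by at most $\delta t$ on it. At most $1/\delta$ cells are not good. Hence the values of $|\lambda_n-\lambda_{N_k}|/\sqrt t$ at the left endpoints of good cells divide $[0,K_k]$ into gaps of length at most $(2+1/\delta)M_1$. When $K_k$ is large enough, we can therefore select good cells with left endpoints $\nu_0<\dots<\nu_m$ such that

$$|\lambda_{\nu_{j+1}}-\lambda_{\nu_j}|\ge\frac{\sqrt t}{\delta b_m}.$$

Choose such a $k$, large enough for Fact 3 to apply with $N=N_k$ and $|\omega|=\delta\sqrt t$. Put

$$g_j=\psi_{\nu_j}iw_j+\alpha_{\nu_j}(1-w_j).$$

Then $\langle g_j,w_j\rangle\ge0$, and for $j<l$,

$$\langle g_l-g_j,w_l-w_j\rangle\ge(\psi_{\nu_l}-\psi_{\nu_j})\langle iw_j,w_l\rangle-2t\ge0.$$

Lemma 2.2 provides $G$ with $G(w_j+g_j)=w_j$.

On the $j$th selected cell, use the constant sequence $\zeta_n=w_j$. There

$$h_n\le|\psi_n-\psi_{\nu_j}|+|\alpha_n-\alpha_{\nu_j}|\le(2M_1+1)\delta t,\qquad\omega^2+|\omega|\alpha_n\le2\delta t.$$

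Since $\alpha_n>t/2$, (3.14) and Lemma 2.3 give $|x_n+1-w_j|\le2e^{-4}+O(\delta)$ at the right endpoint of the cell. Fix $\delta$ so that this is at most $1/10$. The $m+1$ right endpoints then give $m$ fluctuations of size at least $3/5$. ■

The third example sustains a motion at constant speed over a time comparable to $N$.

**Conclusion 3.9.** Under the hypotheses of Theorem 3.2 with $\theta<1$, we have $\mathcal F(\frac12,2N)\gtrsim N^{\theta/2-s}$ for large $N$.

*Proof.* Let $H=\mathbb Rv\oplus L^2_{\mathbb C}\big((0,\infty),e^{-\tau}d\tau\big)$. Let $Jv=0$, and let $J$ be multiplication by $i$ on the second summand. Define

$$\Gamma(\Theta)=\tfrac12(v+w_\Theta),\qquad w_\Theta(\tau)=e^{i\Theta\tau}.$$

This curve lies in the unit ball and has a bounded second derivative. It satisfies $\langle v-\Gamma(\Theta),\Gamma(\Theta)\rangle=0$. From $\int_0^\infty e^{ih\tau}e^{-\tau}d\tau=(1+ih)/(1+h^2)$ we obtain

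$$\|\Gamma(\Theta+h)-\Gamma(\Theta)\|^2=\frac{h^2}{2(1+h^2)},\qquad\langle J\Gamma(\Theta),\Gamma(\Theta+h)\rangle=\frac h{4(1+h^2)}.\tag{3.17}$$

Let $\delta\in(0,\frac12)$, $t=\alpha_N$ and $|\omega|=\delta\sqrt t$. We work on the interval $N\le n\le(1+\delta)N$, where $0\le t-\alpha_n\le\delta t$. On it, $|\lambda_{n+1}-\lambda_n|\ge c_3N^{-1-s}$ for some $c_3>0$ independent of $\delta$ and $N$. Put

$$V=\frac{c_3\delta N^{-1-s}}{\sqrt t},\qquad\zeta_n=\Gamma\big((n-N)V\big),\qquad g_n=\psi_nJ\zeta_n+t(v-\zeta_n).$$

Then $\langle g_n,\zeta_n\rangle=0$. If $m<n$ and $h=(n-m)V$, then $\psi_n-\psi_m\ge2th$. So (3.17) gives

$$\langle g_n-g_m,\zeta_n-\zeta_m\rangle=\frac{h\,(\psi_n-\psi_m-2th)}{4(1+h^2)}\ge0.$$

Let $G_0$ be the mapping given by Lemma 2.2 for these pairs. Let $U$ be the linear isometry which fixes $v$ and multiplies the second summand by $e^{iV\tau/\gamma}$. Use $G=UG_0$ in (3.13).

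We have $U\Gamma(\Theta)=\Gamma(\Theta+V/\gamma)$ and

$$\beta\Gamma(\Theta)+\gamma\Gamma(\Theta+V/\gamma)=\Gamma(\Theta+V)+O(V^2).$$

Hence $h_n\lesssim\delta t+V^2$. Moreover $V^2/t\lesssim N^{2\theta-2-2s}\to0$. For large $N$, (3.14) and Lemma 2.3 give

$$a_n\le2e^{-\gamma t(n-N)/2}+O(\delta).$$

Since $\theta<1$, we have $Nt\to\infty$. We can thus fix $\delta$ so that $a_n\le1/20$ on the second half of the interval for all large $N$.

On that half, the parameter of $\Gamma$ increases by an amount comparable to $NV$, and so to $N^{\theta/2-s}$. It does so in steps of size $V\to0$. By (3.17), every increase by an amount in $[3,4]$ moves $\zeta_n$ by at least $\sqrt{9/20}>0.6$. It therefore moves $x_n$ by more than $1/2$. ■

We can now assemble the theorems.

*Proof of Theorem 3.1.* Under (3.2), Conclusions 3.4(i), 3.5(i) and 3.6, with $k_1=k_0$, give (b) with $r=r_0+2$. For monotone steps, (a) is the same as (3.2). Thus (a) implies (b), and clearly (b) implies (c). If (c) holds, Conclusion 3.7 forces (3.16). Conclusion 3.8 then forces (a). ■

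*Proof of Theorem 3.2.* Up to time $N$ there are $O(\log N)$ blocks, and hence $O(\log N)$ fluctuations not contained in a block. By Conclusion 3.5(iii), the number of the others is

$$\lesssim\varepsilon^{-r_0}\sum_{k:\,N_k\le N}N_k^{\theta/2-s}\lesssim\varepsilon^{-r_0}N^{\theta/2-s}.$$

This proves the upper bound. For $\theta<1$, the lower bound follows from Conclusion 3.9. For $\theta=1$, use Conclusion 3.7. There $\ell$ is comparable to $N$, and $|\lambda_{N+\ell}-\lambda_N|/\sqrt{\alpha_N}$ is comparable to $N^{1/2-s}$. Replacing $N$ by a fixed fraction of the time horizon completes the proof. ■

*Proof of Theorem 3.3.* If $A=0$, the iterates do not depend on $\lambda_n$, and Theorem 3.1 applies with constant steps. If $S=I$, Conclusions 3.4(ii) and 3.5(ii) verify the hypotheses of Conclusion 3.6, with $k_1$ depending only on $\varepsilon$ and the parameters. ■

**Remark 3.10.** The step sizes in our counterexamples are monotone. They therefore satisfy not only the condition $\lambda_{n+1}-\lambda_n\to0$ of [14], but also the stronger classical condition $\sum|\lambda_{n+1}-\lambda_n|<\infty$ used, for instance, in [7]. Under (3.1), that condition gives fluctuation bounds for each of the two problems separately, but is insufficient for their coupling.

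**Remark 3.11.** We have not optimized the exponent $r$ in Theorem 3.1. For non-monotone steps, (3.2) is only shown to be sufficient. For $\theta<1$, our proof of the exact order of growth uses an infinite-dimensional space, although the failure of a uniform bound occurs in dimension at most four.

## 4. Application

Let $0\le k<1$. Suppose that $T:C\to C$ is a $k$-strict pseudo-contraction, that is,

$$\|Tx-Tx'\|^2\le\|x-x'\|^2+k\|(I-T)x-(I-T)x'\|^2\qquad(x,x'\in C).$$

To find the common fixed point of $T$ and $S$ of least norm, Theorem 4.1 of [14] uses

$$\begin{cases}z_n=(1-\lambda_n)x_n+\lambda_nTx_n,\\ y_n=P_C\big[(1-\alpha_n)\big((1-\lambda_n)z_n+\lambda_nTz_n\big)\big],\\ x_{n+1}=\beta x_n+(1-\beta)Sy_n.\end{cases}\tag{4.1}$$

Normalize problems as before, with $\Omega=Fix(T)\cap Fix(S)\ne\emptyset$. The same threshold governs this method, even when $k=0$ and both mappings are non-expansive.

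**Theorem 4.1.** *Fix $k\in[0,1)$ and $\beta\in(0,1)$. Assume (3.1), and let $\{\lambda_n\}\subset[a,b]\subset(0,1-k)$ be monotone with limit $\lambda_\infty$.*

(i) *If $|\lambda_n-\lambda_\infty|=O(\sqrt{\alpha_n})$, the number of $\varepsilon$-fluctuations of (4.1) is bounded by a polynomial in $1/\varepsilon$, uniformly over normalized problems.*

(ii) *Otherwise the number of $\frac12$-fluctuations is unbounded, already over the normalized problems with $C=H$, $\dim H\le4$ and $T$ affine.*

(iii) *For the parameters of Theorem 3.2 and fixed $\varepsilon\in(0,\frac12]$, the worst-case number of $\varepsilon$-fluctuations up to time $N$ over normalized problems has exact order $N^{\theta/2-s}$.*

*Proof.* Expanding the squares shows that $T$ is a $k$-strict pseudo-contraction exactly when $A=I-T$ is $\alpha$-inverse-strongly monotone with $\alpha=(1-k)/2$. Testing the variational inequality with $v=Tx^*$ shows that its solution set is $Fix(T)$. Since $\lambda_n<1$, the first projection in (1.1) is inactive. So (4.1) is a case of (1.1), and the upper bounds of Section 3 apply.

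Conversely, every example (3.13) has $C=H$. Hence $T=I-A$ is an affine $k$-strictly pseudo-contractive self-mapping of $C$, and the lower bounds apply as well. ■
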